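\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\RN}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\dhat}{\widehat{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\Large\textbf{Isosceles Triangular Formations under Heterogeneous Sensing:\\
A Short Steady-State Proof, and Convergence for Restricted Gains}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One robot with distance and signed area tasks and two robots with bearing tasks are to form an isosceles triangle.
Chan, Jayawardhana and Garcia de Marina gave gain conditions that exclude incorrect equilibria and moving configurations, and concluded that the team converges from every feasible start.
We replace their case analysis by two short lemmas, which cover all vertex angles and give a necessary and sufficient condition for this exclusion.
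The passage from exclusion to convergence needs a further argument, which their paper does not contain and which we supply only in part.
We prove that all collision-free solutions converge if the bearing gain is sufficiently large, or if the legs are below their threshold length and the area gain is sufficiently small.
For the remaining gains we prove only local convergence.
\end{abstract}

\section{Introduction}
Robots that hold a prescribed shape can divide a sensing task among themselves, and they need not all carry the same sensors.
Most shape controllers nevertheless use a single type of constraint, such as distances or bearings; see the surveys \cite{Oh2015,Zhao2019}.

One reason to mix constraints is that distances do not distinguish a triangle from its mirror image.
A signed area term was introduced for this purpose in \cite{Anderson2017}.
For an isosceles triangle with two pinned vertices, \cite{Sugie2020} finds exactly which area gains give global convergence.
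The free robot there follows a gradient flow, so counting equilibria settles the question.

Teams with different sensors were studied in \cite{Chan2020}, and larger such teams were treated by linearization in \cite{Chen2023}.
With one distance robot and two bearing robots, the (\textbf{1D2B}) setup, the team can travel forever in a flipped shape \cite{Chan2020}.
Chan, Jayawardhana and Garcia de Marina \cite{Chan2021} therefore gave the distance robot a signed area task.
Their Theorems~1 and~2 state that, under the conditions in Table~\ref{tab:conditions}, a desired isosceles triangle is reached from all feasible initial configurations.

Their proof has two steps, and we know of no other proof of either.
The first step excludes incorrect equilibria and moving configurations.
It takes five propositions and five lemmas, separates acute from non-acute triangles, and uses the trigonometric solution of a cubic.
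Its extension to large area gains for acute triangles, their Corollary~2, rests on numerical evaluation.
The second step, from this exclusion to convergence, is taken without an argument.
One is needed: the robots descend different potentials and the link dynamics is four-dimensional, so periodic and other non-convergent motions must also be ruled out.

We prove the first step in full, including the case that was only checked numerically, and we make its condition sharp (Theorem~\ref{thm:steady}).
For equilibria we use the sum of the two steady-state equations along with their difference.
For moving configurations we use only the equation of the shorter leg.
We then prove the second step for two ranges of gains (Theorem~\ref{thm:convergence}).
\emph{This falls short of the full convergence statement of \cite{Chan2021}.}
Outside these ranges, and in particular for legs at or above the threshold length, we prove local convergence and leave global convergence open.

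Section~\ref{sec:prel} fixes the terminology and Section~\ref{sec:setup} derives the steady-state equations.
The short proof is in Section~\ref{sec:steady}, and convergence is studied in Section~\ref{sec:convergence}.
An example and the conclusions follow in Sections~\ref{sec:example} and~\ref{sec:conclusions}.

\paragraph*{Notation}
Robot \texttt{Ri} has position $p_i\in\RN^2$.
The links are $z_1=p_2-p_1$ and $z_2=p_3-p_1$, with lengths $d_i=\norm{z_i}$ and bearings $g_i=z_i/d_i$, and $z=(z_1,z_2)$.
A star marks a desired value, and $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.

\section{Preliminaries}\label{sec:prel}

\subsection{Robot configurations}
The desired triangle has apex \texttt{R1} and legs of length $\ell>0$.
Its vertex angle $\theta^\star\in(0^\circ,180^\circ)$ is measured counter-clockwise from $g_1^\star$ to $g_2^\star$.
A configuration is \emph{desired} if $z=z^\star=(\ell g_1^\star,\ell g_2^\star)$.
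It is an \emph{equilibrium} if all three velocities vanish, and \emph{moving} if they are equal and nonzero.

Collisions are excluded by assumption in \cite{Chan2021}.
Accordingly, we call an initial configuration, and the solution starting from it, \emph{feasible} if \texttt{R1} never meets \texttt{R2} or \texttt{R3}.

\subsection{Signed area of a triangle}
Let $\theta$ be the signed angle from $g_1$ to $g_2$.
The signed area is $A=\frac12z_1^\top Jz_2=\frac12d_1d_2\sin\theta$.
From $\sin\theta\,Jg_2=g_1-\cos\theta\,g_2$ and $\sin\theta\,Jg_1=\cos\theta\,g_1-g_2$ we get
\begin{equation}\label{eq:J}
\sin\theta\,J(z_2-z_1)=(d_2-d_1\cos\theta)\,g_1+(d_1-d_2\cos\theta)\,g_2 .
\end{equation}

\section{The (\textbf{1D2B}) Setup with a Signed Area Task}\label{sec:setup}

\subsection{The closed-loop system}
For positive gains $K_{\rm d}$, $K_{\rm b}$ and $K_{\rm A}$, the system of \cite{Chan2021} is
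\begin{equation}\label{eq:system}
\begin{aligned}
\dot p_1&=K_{\rm d}\sum_{i=1}^2(d_i^2-\ell^2)z_i+K_{\rm A}(A-A^\star)J(z_2-z_1),\\
\dot p_{i+1}&=-K_{\rm b}(g_i-g_i^\star),\qquad i=1,2.
\end{aligned}
\end{equation}
Its threshold length is $\dhat=\sqrt3\,\sqrt[3]{K_{\rm b}/(2K_{\rm d})}$.
We write
\[
R=\frac{K_{\rm A}}{K_{\rm d}},\qquad c=\cos\theta^\star,\qquad P=\frac R2(1-c),\qquad
k_0=\frac{2}{3\sqrt3},\qquad k=\frac{K_{\rm b}}{K_{\rm d}\ell^3}=k_0\bigl(\dhat/\ell\bigr)^3 .
\]
The ratio $R$ is called $R_{\rm Ad}$ in \cite{Chan2021}.
In all proofs we measure length in units of $\ell$ and time in units of $1/(K_{\rm d}\ell^2)$.
With $x=d_1$, $y=d_2$, $\beta_i=g_i-g_i^\star$ and $u=\dot p_1$, we then have $\dot p_{i+1}=-k\beta_i$ and
\begin{equation}\label{eq:links}
\dot z_i=-k\beta_i-u,\qquad
u=(x^2-1)z_1+(y^2-1)z_2+R(A-A^\star)J(z_2-z_1),
\end{equation}
where $A^\star=\frac12\sin\theta^\star$.

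\begin{table}[t]
\centering
\caption{The hypotheses of the convergence statements in \cite{Chan2021}.}\label{tab:conditions}
\medskip
\begin{tabular}{llll}
\toprule
 & Vertex angle & If $\ell\le\dhat$ & If $\ell>\dhat$\\
\midrule
Theorem 1 & $\theta^\star<90^\circ$ & $R\le\frac{6}{1+c}$ & $R=\frac6{1+c}$ and $\theta^\star\ge60^\circ$\\
\addlinespace
Theorem 2 & $\theta^\star\ge90^\circ$ & any $R>0$ & $R\ge\frac2{1+c}$\\
\addlinespace
Corollary 2 & $\theta^\star<90^\circ$ & any $R>0$ & $R\ge\max\{\frac6{1+c},\frac2{1-c}\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The steady-state equations}
The following reduction is due to \cite[Proposition~1]{Chan2021}; we derive it directly from \eqref{eq:J}.
Put
\[
a_\pm(x,y)=x^3-x+\frac R2\,(xy\mp1)(y-cx).
\]

\begin{proposition}\label{prop:equations}
A configuration with $x,y>0$ is
\begin{enumerate}
\item an equilibrium if and only if $(g_1,g_2)=(g_1^\star,g_2^\star)$ and $a_+(x,y)=a_+(y,x)=0$;
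\item moving if and only if $(g_1,g_2)=(-g_2^\star,-g_1^\star)$ and $a_-(x,y)=a_-(y,x)=-k$.
\end{enumerate}
\end{proposition}

\begin{proof}
The equation $\dot p_2=\dot p_3$ says that $g_2-g_1=g_2^\star-g_1^\star\ne0$.
Two distinct unit circles meet at most twice, so its only solutions are the two stated pairs.
The common velocity is $0$ for the first pair and $-k(g_1+g_2)\neq0$ for the second.
For these pairs $\theta=\pm\theta^\star$ respectively, so $A-A^\star=\frac12(xy\mp1)\sin\theta$, and \eqref{eq:J} gives
\begin{equation}\label{eq:ua}
u=a_\pm(x,y)\,g_1+a_\pm(y,x)\,g_2 .
\end{equation}
Equate $u$ with the common velocity and use the linear independence of $g_1$ and $g_2$.
\end{proof}

\section{Steady-State Analysis on Isosceles Triangles}\label{sec:steady}

\subsection{Equilibrium configurations}
\begin{lemma}\label{lem:equilibrium}
For every $R>0$, the only solutions of $a_+(x,y)=a_+(y,x)=0$ with $x,y\ge0$ are $(0,0)$ and $(1,1)$.
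\end{lemma}

\begin{proof}
We have $a_+(y,x)+a_+(x,y)=(x+y)F$ and $a_+(y,x)-a_+(x,y)=(y-x)G$, where
\begin{equation}\label{eq:FG}
F=(x-y)^2+(1+P)(xy-1),\qquad G=F+2xy+R(1-xy).
\end{equation}
A nonzero solution has $F=0$, hence $xy\le1$, hence $G>0$.
So $x=y$, and $F=0$ gives $x=1$.
\end{proof}

\subsection{Moving configurations}
\begin{lemma}\label{lem:moving}
The equations $a_-(x,y)=a_-(y,x)=-k$ have no solution with $x,y>0$ if and only if
\begin{equation}\label{eq:sharp}
(1-P)^3\,\ell^6<(1+P)\,\dhat^{\,6}.
\end{equation}
\end{lemma}

\begin{proof}
Let $q(x)=a_-(x,x)+k=(1+P)x^3-(1-P)x+k$.
A positive root of $q$ gives a solution with $x=y$.
Conversely, take a solution, with $x\le y$ by symmetry.
On the range $y\ge x$, both $xy+1$ and $y-cx$ are positive and increasing in $y$.
Hence $q(x)\le a_-(x,y)+k=0$, and $q$ has a positive root.
So there is no solution exactly when $q>0$ on $(0,\infty)$.
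For $P\ge1$, both this and \eqref{eq:sharp} hold.
For $P<1$, the minimum of $q$ on $(0,\infty)$ is $k-k_0\sqrt{(1-P)^3/(1+P)}$, which is positive exactly under \eqref{eq:sharp}.
\end{proof}

\begin{theorem}\label{thm:steady}
Consider \eqref{eq:system} with positive gains, $\ell>0$ and $\theta^\star\in(0^\circ,180^\circ)$.
The equilibrium configurations are exactly the desired ones.
There is no moving configuration if and only if \eqref{eq:sharp} holds.
This is the case whenever $\ell\le\dhat$ or $R\ge\frac2{1-c}$, and so under every condition in Table~\ref{tab:conditions}.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:equations} and the two lemmas give the first two assertions.
Either of $\ell\le\dhat$ and $P\ge1$ implies \eqref{eq:sharp}.
Finally, $\frac6{1+c}\ge\frac2{1-c}$ for $c\le\frac12$, and $\frac2{1+c}\ge\frac2{1-c}$ for $c\le0$.
\end{proof}

\section{Convergence Analysis on Isosceles Triangles}\label{sec:convergence}
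A moving configuration is feasible, so \eqref{eq:sharp} is necessary for convergence from all feasible starts.
We now look for sufficient conditions.
Rotate the frame so that
\[
g_1^\star=(h,-b),\qquad g_2^\star=(h,b),\qquad h=\cos(\theta^\star/2),\qquad b=\sin(\theta^\star/2).
\]
Then $P=Rb^2$.

\subsection{Local behavior}
Feasibility cannot be weakened to the requirement that the initial positions be distinct.

\begin{proposition}\label{prop:collision}
For all positive gains, there is a nonempty open set of initial configurations with distinct positions from which \texttt{R1} meets \texttt{R2} in finite time.
\end{proposition}

\begin{proof}
At $z_1=0$ and $z_2\ne0$ we have $u=(y^2-1)z_2-RA^\star Jz_2$.
This vector is nonzero, rotates with $z_2$, and tends to zero with $y$.
So there is a point $(0,\zeta)$ with $\zeta\ne0$ at which $u=\varepsilon g_1^\star$ and $0<\varepsilon<k$.
Near that point $\dot z$ is bounded and $\dot x\le-k+\norm{kg_1^\star-u}\le-\varepsilon/2$.
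A solution that starts close enough reaches $x=0$ before it can leave this neighborhood.
\end{proof}

\begin{proposition}\label{prop:local}
For all positive gains, $z^\star$ is a locally exponentially stable equilibrium of \eqref{eq:links}.
If $z(t)\to z^\star$, then the positions converge exponentially to a desired configuration.
\end{proposition}

\begin{proof}
Let $(m_1,m_2)$ and $(s_1,s_2)$ be the deviations of $\frac12(z_1+z_2)$ and $\frac12(z_2-z_1)$ from their desired values.
The linearization splits into blocks for $(m_1,s_2)$ and $(m_2,s_1)$, namely
\[
\begin{bmatrix}-kb^2-4h^2-2P&(k-4-2R)hb\\ khb&-kh^2\end{bmatrix},
\qquad
\begin{bmatrix}-kh^2-4b^2&(k-4)hb\\ khb&-kb^2\end{bmatrix}.
\]
Both traces are negative, and the determinants $4kh^2(1+P)$ and $4kb^2$ are positive.
The robot velocities are smooth in $z$ near $z^\star$ and vanish at $z^\star$, so they too decay exponentially.
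\end{proof}

\subsection{Bounds on the links}
Put $D=x+y$, $\beta=(\norm{\beta_1}^2+\norm{\beta_2}^2)^{1/2}$, and
\[
N=\sum_i g_i^{\star\top}z_i,\qquad W=D-N=\frac12\sum_id_i\norm{\beta_i}^2\le\frac12D\beta^2 .
\]
Up to a factor, $W$ is the bearing potential used in \cite{Chan2020,Chan2021}; see \cite{Zhao2019} for its background.
Since $g_i^\top\beta_i=-g_i^{\star\top}\beta_i=\frac12\norm{\beta_i}^2$, equation \eqref{eq:links} gives
\begin{equation}\label{eq:rates}
\dot d_i=-\frac k2\norm{\beta_i}^2-g_i^\top u,\qquad
\dot N=\frac k2\beta^2-(g_1^\star+g_2^\star)^\top u,\qquad
\dot W=-k\beta^2-(\beta_1+\beta_2)^\top u .
\end{equation}
Let $u_0$ be the value of $u$ at the actual lengths and the desired bearings.
By \eqref{eq:ua} and \eqref{eq:FG},
\begin{equation}\label{eq:u0}
u_0=\bigl(hDF,\;b(y-x)G\bigr).
\end{equation}
Below, $C$ denotes positive constants that may change from line to line.
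They never depend on $k$ or on the solution.

\begin{lemma}\label{lem:bounds}
Let $0<R\le\bar R$ and $k\ge k_0$.
There are positive numbers $M$, $r$ and $k_1$, depending only on $\theta^\star$ and $\bar R$, such that every feasible solution exists for all $t\ge0$ and satisfies:
\begin{enumerate}
\item $D\le M$ for all large $t$;
\item $D$ does not tend to zero;
\item if $k\ge k_1$, then $D\ge r$ for all large $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E=x^2+y^2$ and $n=z_1+z_2$.
Then $\frac12\dot E=-kW-n^\top u$, and
\[
n^\top u=\tfrac12(E-2)\norm n^2+\tfrac12(y^2-x^2)^2+4RA(A-A^\star)\ge\tfrac12(E-2)\norm n^2-\tfrac14R .
\]
Also $N\le\norm n+bD$, so $kW\ge k_0W\ge k_0(1-b)\sqrt E-k_0\norm n$.
For $E\ge4$ it follows that
\[
\tfrac12\dot E\le-k_0(1-b)\sqrt E+\tfrac14(k_0^2+\bar R).
\]
This excludes finite escape and proves the first statement.

On $D\le M$ the polynomial $u$ is Lipschitz in $z$, so
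\begin{equation}\label{eq:lip}
\norm{u-u_0}\le CD\beta .
\end{equation}
Hence $\dot N\ge\frac k2\beta^2-2h^2DF-CD\beta\ge\frac k4\beta^2-2h^2DF-CD^2$, where we used $k\ge k_0$.
Since $F\le-\frac34$ for small $D$, we can choose $r$ so that
\begin{equation}\label{eq:N}
\dot N\ge\tfrac k4\beta^2+h^2D
\end{equation}
whenever $D\le2r$.
If instead $2r\le D\le M$ and $N\le r$, then $W\ge D/2$ and so $\beta\ge1$.
As $u$ is bounded, \eqref{eq:rates} gives \eqref{eq:N} in this case too, provided that $k\ge k_1$ with $k_1$ large enough.

Now suppose that $D\to0$ or that $k\ge k_1$.
From some time on, \eqref{eq:N} holds whenever $N\le r$.
If $N\le0$, then $\beta^2\ge2$ and $\dot N\ge k/2$.
If $0<N\le r$, then $\dot N\ge h^2N$.
Thus $N$ reaches $r$ in finite time and never drops below it again.
Since $D\ge N$, the last two statements follow.
\end{proof}

\subsection{A Lyapunov function}
We add the bearing potential to a function of the two lengths.
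This follows the composite Lyapunov method for singularly perturbed systems \cite{Saberi1984}, although we use no theorem from that theory.
For a smooth function $\Phi(x,y)$, let
\[
L=\Phi+kW,\qquad v=\Phi_xg_1+\Phi_yg_2 ,
\]
where subscripts on $\Phi$ denote partial derivatives.
Completing squares in \eqref{eq:rates} gives
\begin{equation}\label{eq:Ldot}
\dot L=u^\top(u-v)-\frac12\sum_i\norm{u+k\beta_i}^2-\frac k2\sum_i(k+\Phi_{d_i})\norm{\beta_i}^2 .
\end{equation}
We shall choose $\Phi$ as a function of $X=\frac14(x+y)^2$ and $Y=\frac14(y-x)^2$.
In these variables, with $Q=R-P$,
\begin{equation}\label{eq:FGXY}
F=(1+P)(X-1)+(3-P)Y,\qquad G=2+(3-Q)(X-1)+(1+Q)Y,
\end{equation}
and the value of $v$ at the desired bearings is
\begin{equation}\label{eq:v0}
v_0=\bigl(hD\,\Phi_X,\;b(y-x)\Phi_Y\bigr).
\end{equation}

\begin{lemma}\label{lem:decay}
Assume either that $k$ is sufficiently large, given $\theta^\star$ and $R$, or that $k>k_0$ and $R$ is sufficiently small, given $\theta^\star$ and $k$.
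Then there are $\Phi$ and $\delta>0$ such that, along every feasible solution and from some time on, $L$ is bounded and
\begin{equation}\label{eq:decay}
\dot L\le-\delta\bigl(\norm{u_0}^2+\beta^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Case 1: large $k$.}
By Lemma~\ref{lem:bounds} with $\bar R=R$, we may work on $r\le D\le M$.
There $X$ is bounded above and away from zero.
Let $\varepsilon=\min\{2,R\}$ and $\gamma=1-\frac{R-\varepsilon}{1+P}$.
By \eqref{eq:FG} we have $xy-1\le F/(1+P)$, and so
\[
G=F+\varepsilon+(2-\varepsilon)xy-(R-\varepsilon)(xy-1)\ge\varepsilon+\gamma F .
\]
Take
\[
\Phi=\lambda(X-1)^2+\mu YX^\nu,\qquad \nu=-\gamma b^2/h^2,\qquad \lambda,\mu>0 .
\]
(Monomials such as $YX^\nu$ are a standard device for Lotka--Volterra systems \cite{Hofbauer1998}.)
By \eqref{eq:u0}, \eqref{eq:FGXY} and \eqref{eq:v0},
\begin{align*}
u_0^\top v_0&=8\lambda h^2X(X-1)F+4\mu b^2YX^\nu(G-\gamma F)\\
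&\ge8\lambda h^2X(X-1)^2-C\lambda Y+4\mu b^2\varepsilon X^\nu Y,
\end{align*}
with $C$ independent of $\lambda$ and $\mu$.
Put $\omega=((X-1)^2+Y)^{1/2}$, so that $\norm{u_0}\le C\omega$.
Fix first $\lambda$ and then $\mu$, independently of $k$, so large that $u_0^\top v_0\ge\norm{u_0}^2+2\omega^2$.
Now $\norm{v_0}\le C\omega$, $|\Phi_{d_i}|\le C$, and $\norm{u-u_0}+\norm{v-v_0}\le C\beta$.
Therefore
\[
u^\top(u-v)\le-2\omega^2+C\omega\beta+C\beta^2\le-\omega^2+C\beta^2 .
\]
By \eqref{eq:Ldot}, $\dot L\le-\omega^2+C\beta^2-\frac k2(k-C)\beta^2$, which gives \eqref{eq:decay} for large $k$.

\emph{Case 2: $k>k_0$ and small $R$.}
By Lemma~\ref{lem:bounds} with $\bar R=1$, we may work on $D\le M$, with constants independent of $R\le1$.
Let $\chi=\frac{3-P}{3-Q}=1+O(R)$.
By \eqref{eq:FGXY} we have $\partial_YF=\chi\,\partial_XG$, so there is a quadratic polynomial $\Phi(X,Y)$ with $\Phi_X=F$ and $\Phi_Y=\chi G$.

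At $R=0$ this choice gives $\Phi_{d_i}=d_i^3-d_i\ge-k_0$, and $v=u$ for all bearings.
Hence $\Phi_{d_i}\ge-k_0-CR$, and $u-v$ is a polynomial in $(x,y,g_1,g_2)$ with coefficients $O(R)$.
Moreover, $\norm{u_0-v_0}\le|\chi-1|\norm{u_0}$ by \eqref{eq:u0} and \eqref{eq:v0}.
Together with \eqref{eq:lip}, this yields
\[
\norm{u-v}\le CR(\norm{u_0}+\beta)\le CR(\norm u+\beta).
\]
For small $R$, identity \eqref{eq:Ldot} thus gives
\[
\dot L\le CR\bigl(\norm u^2+\beta^2\bigr)-\Bigl[\frac12\sum_i\norm{u+k\beta_i}^2+\frac k4(k-k_0)\beta^2\Bigr].
\]
The bracket is a positive definite quadratic form in $(u,\beta_1,\beta_2)$ whose coefficients do not depend on $R$.
It absorbs the first term when $R$ is small enough, and \eqref{eq:decay} follows from \eqref{eq:lip}.
\end{proof}

\begin{theorem}\label{thm:convergence}
Consider \eqref{eq:system} with positive gains, $\ell>0$ and $\theta^\star\in(0^\circ,180^\circ)$.
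There are thresholds $\eta(\theta^\star,R)\in(0,1)$ and, for $\ell<\dhat$, $R_0(\theta^\star,\ell/\dhat)>0$ with the following property.
Suppose that either
\begin{enumerate}
\item $\ell\le\eta\,\dhat$, or
\item $\ell<\dhat$ and $R\le R_0$.
\end{enumerate}
Then from every feasible initial configuration the robots converge exponentially to a desired configuration.
\end{theorem}

\begin{proof}
Since $k=k_0(\dhat/\ell)^3$, the two alternatives are those of Lemma~\ref{lem:decay}.
By \eqref{eq:decay} and $W\le\frac12D\beta^2$, the function $\norm{u_0}^2+W$ has a finite time integral.
It is Lipschitz in $z$ on bounded sets, and both $z$ and $\dot z$ are bounded.
So it is uniformly continuous in time, and therefore tends to zero (Barbalat's lemma).
By Lemma~\ref{lem:equilibrium} it vanishes only at $z=0$ and $z=z^\star$, so $z(t)$ tends to one of these two points.
Lemma~\ref{lem:bounds} excludes the first, and Proposition~\ref{prop:local} applies to the second.
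\end{proof}

For any isosceles triangle and any $K_{\rm d},K_{\rm A}>0$, the first alternative can be met by increasing $K_{\rm b}$.

\section{Numerical Example}\label{sec:example}
Take $K_{\rm d}=3$, $K_{\rm b}=48$, $\ell=10$ and $\theta^\star=60^\circ$, as in the simulations of \cite{Chan2021}.
Then $P=R/4$, and \eqref{eq:sharp} reads $(1-P)^3<0.001728\,(1+P)$.
The critical value of $R$ lies between $3.40$ and $3.42$, close to the value $4$ in Table~\ref{tab:conditions}.

Those simulations suggested that $R=1$ already suffices.
For that gain, however, $q(x)=1.25x^3-0.75x+0.016$ changes sign between $0.76$ and $0.77$.
A moving configuration with legs between $7.6$ and $7.7$ therefore exists, although none of the sampled solutions converged to it.

\section{Conclusions \& Future Work}\label{sec:conclusions}
For every isosceles triangle and all positive gains, the only equilibria of \eqref{eq:system} are the desired ones, and the desired shape is locally exponentially stable.
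Moving configurations are absent exactly under \eqref{eq:sharp}.
This contains the steady-state conclusions on which the theorems of \cite{Chan2021} rest.

We have proved convergence of all feasible solutions only under the two alternatives of Theorem~\ref{thm:convergence}, whose thresholds we have not computed.
Global convergence on the rest of Table~\ref{tab:conditions}, including the whole column $\ell>\dhat$, remains to be settled.

\end{document}
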